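# Exact Fast-Mixing Steady-State Control in Unknown Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A regulator is useful because it reaches its set point even when the model used to design it is wrong. This property is classical in *control theory* (CT), but it is missing from steady-state control of *Markov decision processes* (MDPs), where a model error leaves a permanent offset from the target distribution. In this paper, we remove the offset whenever the target remains realizable under small model perturbations, a condition that is also necessary. First, we construct a controller that has no model of the MDP and drives the state distribution *exactly* to the target at an exponential rate. Accuracy $\varepsilon$ thus takes $O(\log(1/\varepsilon))$ transitions, instead of polynomially many in $1/\varepsilon$. Second, given a model with error $r$, we nearly retain the transient of any policy designed on it and achieve the geometric rate $r^{\Omega(1)}$. For small $r$, this beats every Markovian policy with a nonzero rate, even one designed with the true model. Finally, we prove that the optimal rate is $r^{\Theta(1)}$, that no finite-memory controller is exact, and that $\log_2\log(1/\varepsilon)+O(1)$ bits of memory are necessary and sufficient for offset $\varepsilon$.

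## 1. Introduction

In many sequential decision problems, the designer wants the system to settle into a prescribed regime, and to do so quickly. For an MDP, such a regime is a distribution $\eta$ over the states. When the transition model is known, a policy inducing $\eta$ is found by linear programming (Akshay et al., 2013). Corso et al. (2026) added the requirement of speed, in the spirit of the fastest mixing Markov chain (Boyd et al., 2004). They proposed the resulting *fast-mixing steady-state* (FMSS) problem as the MDP counterpart of regulation in CT.

Regulation in CT, however, provides more than stability and speed. For linear systems, integral feedback gives zero steady-state error for all plants near the nominal one, while the nominal poles can be placed freely (Davison, 1976). Conversely, the *internal model principle* states that integrators are necessary (Francis & Wonham, 1976). FMSS has no such guarantee. Its learning algorithm, `FMSS-SV`, computes a policy from $T$ samples and converges to a distribution that is only guaranteed to be $\widetilde O(T^{-1/2})$-close to the planned one.

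Online methods for objectives on the visitation distribution also have errors that decay polynomially (Hazan et al., 2019; Tarbouriech & Lazaric, 2019; Cheung, 2019; Marin Moreno et al., 2026). Shen et al. (2026) stabilize distributions through feedback on the distribution itself. Under uniform model errors, their certificates hold outside a residual set. Memory is known to allow even finite-time convergence, but with known dynamics (Apers et al., 2017). The closest work on exactness is antithetic integral feedback (Briat et al., 2016), which regulates the mean of one species in suitable reaction networks. We borrow its observation that a stationary integrator has zero mean input. In an unknown MDP, the whole distribution must be regulated, the inputs saturate, and the direction in which each action pushes must be learned.

In this work, we ask whether an unknown MDP can be regulated exactly, how fast, and with how much memory.

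**Original Contributions.** The paper answers these questions as follows.

- In Section 3, we formulate the *robust* FMSS problem and identify the targets for which it can be solved.
- In Section 4, we propose `FMSS-IC`, which converges exactly and exponentially without a model. Its time constant is polynomial in the problem parameters.
- In Section 5, we show that a model with error $r$ yields the rate $r^{\Omega(1)}$, still with zero offset.
- In Section 6, we prove lower bounds for the rate, the memory, and the dependence on the feasibility margin.

The proofs are in Appendices A–D. Appendix E states the classical inequalities they use.

## 2. Preliminaries

**Notation.** We write $e_s$ for the unit vector of state $s$ and $\|\cdot\|_{\rm TV}=\frac12\|\cdot\|_1$. Interiors of sets of distributions are relative to the affine hull of the simplex. The letters $c,C$ denote positive constants that may change between lines. They are universal unless stated otherwise.

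**Markov Decision Processes.** The state and action spaces $\mathcal S,\mathcal A$ are finite, with $|\mathcal S|\ge2$. A kernel $P$ has rows $p(\cdot|s,a)$, and $\|P-Q\|$ is the largest TV distance between corresponding rows. A stationary Markovian policy $\pi\in\Pi^{\rm MR}$ induces the transition matrix $P^\pi$. We call $P$ *ergodic* if every $P^\pi$ is irreducible and aperiodic, and then write $\eta^\pi$ for the steady-state distribution. The realizable distributions form the polytope

$$\mathcal N_P=\{\eta'\in\Delta(\mathcal S):(P^\pi)^\top\eta'=\eta'\text{ for some }\pi\in\Pi^{\rm MR}\}.$$

**Controllers.** A *controller* is a randomized rule that maps the observed history to an action and does not depend on the true kernel. It acts on one trajectory, without resets. It is *time-invariant with memory* $M_t$ if $A_t$ is drawn from a fixed law given $(S_t,M_t)$, and $M_{t+1}$ from a fixed law given $(S_t,M_t,A_t,S_{t+1})$. Under any controller, expectations that involve only the first $t$ transitions are polynomials of degree at most $t$ in the entries of $P$.

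## 3. Problem Formulation

### 3.1. Robust Fast-Mixing Steady-State Control

Fix a target $\eta$ with positive entries. Given a controller, let $\mu_t(P,s)$ be the law of $S_t$ when $S_0=s$, and define

$$d(t;P)=\max_s\|\mu_t(P,s)-\eta\|_{\rm TV},\qquad \operatorname{rate}(P)=\limsup_{t\to\infty}d(t;P)^{1/t}.$$

For a Markovian policy we write $d_\pi(t;P)$. If the policy realizes $\eta$, its rate is the *second-largest eigenvalue modulus* (SLEM) of $P^\pi$, which FMSS seeks to minimize. For a finite-memory controller, the *offset* is the largest TV distance, over $s$, between $\eta$ and the Cesàro limit of $\mu_t(P,s)$.

The *robust* FMSS problem for a set $\mathcal K$ of kernels asks for a single controller such that $d(t;P)\to0$, as fast as possible, for every $P\in\mathcal K$.

### 3.2. Robust Feasibility of the Target Distribution

If $d(t;P)\to0$ under some controller, any limit point of the laws of $(S_t,A_t)$ shows that $\eta\in\mathcal N_P$. Hence, regulation on a neighborhood of $P$ requires condition (b) below.

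For ergodic $P$, define the *margin* $\gamma(P)$ as the largest $\gamma$ such that $\eta+w\in\mathcal N_P$ for all zero-sum $w$ with $\|w\|_1\le\gamma$, and as $0$ if $\eta\notin\mathcal N_P$. Let $\tau(P)$ be the smallest integer $\tau$ such that:

- all expected hitting and return times are at most $\tau$ under every $\pi\in\Pi^{\rm MR}$;
- the uniform policy is within TV distance $1/8$ of its steady state after $\tau$ steps from any state.

Let $\mathcal K(\gamma,\tau)$ be the set of ergodic kernels with $\gamma(P)\ge\gamma>0$ and $\tau(P)\le\tau$. We assume it is nonempty, which forces $\gamma\le2\min_s\eta(s)\le1$ and $\tau\ge|\mathcal S|$.

**Proposition 3.1.** *For an ergodic kernel $P$, the following are equivalent:*

- *(a) $\gamma(P)>0$;*
- *(b) $\eta\in\mathcal N_Q$ for every $Q$ close enough to $P$;*
- *(c) $\eta$ is an interior point of $\mathcal C_P=\{(P^\pi)^\top\eta:\pi\in\Pi^{\rm MR}\}$.*

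*We call such kernels* robustly feasible. *Every compact set of them has a neighborhood contained in some $\mathcal K(\gamma,\tau)$.*

## 4. Exact Regulation Without a Model

In this section, we introduce `FMSS through an Integrating Counter` (`FMSS-IC`, Algorithm 1). It repeatedly calls a coarse learner and treats the learner's mistakes as a debt to be repaid in later episodes.

### 4.1. Coarse Tracking

The routine `Track`$(\eta',H)$ splits time into excursions from the state $s_0$ where it is launched. In each excursion, it records only the first transition out of each visited state. Let $N(s,a)$ count the records from completed excursions. Let $\hat p(\cdot|s,a)$ be the empirical law of the first $2^{\lfloor\log_2N(s,a)\rfloor}$ of them, or the uniform law if there are none. Set

$$b(0)=2,\qquad b(j)=4\sqrt{\frac{|\mathcal S|+\ln(|\mathcal A|H/j)}{j}}\quad(1\le j\le H).$$

During each excursion, the routine follows a policy $\pi$, selected by a fixed rule, that satisfies

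$$\Big\|\sum_{s,a}\eta'(s)\pi(a|s)\hat p(\cdot|s,a)-\eta'\Big\|_1\le\sum_{s,a}\eta'(s)\pi(a|s)\,b(N(s,a)).\tag{1}$$

If this linear program is infeasible, it plays uniformly. This is the optimism principle (Jaksch et al., 2010), with a bonus in the style of Audibert & Bubeck (2009).

**Lemma 4.1.** *Let $P$ be ergodic with $\tau(P)\le\tau$, let $\eta'\in\mathcal N_P$, and let $H\ge|\mathcal A|$. Put $\Gamma=|\mathcal S|+\ln|\mathcal A|$. From any state, with probability at least $1/2$, `Track`$(\eta',H)$ satisfies*

$$\max_{t\le H}\Big\|\sum_{u<t}(e_{S_u}-\eta')\Big\|_1\le B(H):=C\tau^2\sqrt{|\mathcal A|\,\Gamma H}.$$

### 4.2. The Integrating Counter

**Algorithm 1:** `FMSS-IC`.

**Input:** $\eta,\gamma,\tau$. Set $\ell=\lceil C\tau^4|\mathcal A|\Gamma/\gamma^2\rceil$ with $C$ large enough, $R=\gamma\ell$, $n=0$ and $v=0$. Repeat the following episode.

1. Draw its length $L$ uniformly from $\{\ell+1,\dots,3\ell\}$, and set $\eta'=\eta-(R/L)v$.
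2. Run `Track`$(\eta',3\ell)$ for $L-\tau$ steps. Relaunch it from scratch whenever the sum of $e_{S_t}-\eta'$ since its last launch has $\ell^1$ norm above $B(3\ell)$.
3. Play uniformly random actions for $\tau$ steps (the *uniform steps*).
4. Set $z=Rnv+\sum_{t\in\text{episode}}(e_{S_t}-\eta)$.
5. Let the new $n$ be $\|z\|_1/R$, randomly rounded to an adjacent integer without bias. If $n=0$, set $v=0$. Otherwise, draw states $i$ and $j$ proportionally to the positive and negative parts of $z$, and set $v=(e_i-e_j)/2$.

Line 5 is an unbiased sparsification of the kind used in gradient compression (Alistarh et al., 2017): $\mathbb E[Rnv\mid z]=z$. It replaces $|\mathcal S|-1$ integrators with one counter and one pair of states, which is what makes the memory optimal.

**Theorem 4.2** (Exact Regulation). *For every $P\in\mathcal K(\gamma,\tau)$ and every $t\ge0$, `FMSS-IC` satisfies*

$$d(t;P)\le Ce^{-ct/\ell}.$$

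*The joint chain $(S_t,M_t)$ converges in TV with the same bound, and the empirical state frequencies converge to $\eta$ almost surely.*

*If the counter is capped at $n_{\max}\ge1$, the controller uses $\log_2(n_{\max}+1)+O(|\mathcal S|^2|\mathcal A|\log\ell)$ bits and satisfies $d(t;P)\le2^{-n_{\max}}+Ce^{-ct/\ell}$.*

With Proposition 3.1, this shows that robust feasibility is necessary and sufficient for exact regulation near an ergodic kernel. Accuracy $\varepsilon$ holds after $O(\ell\log(1/\varepsilon))$ transitions, learning included. This does not contradict the $\varepsilon^{-2}$ cost of estimating $P$. The controller never holds an accurate model, and its errors cancel in the law of $S_t$.

## 5. Fast Mixing With an Approximate Model

We now suppose that a nominal kernel $P_0$ is available, together with a policy designed on it, such as the FMSS solution.

**Theorem 5.1** (Robust Fast Mixing). *Let $\mathcal K$ be a compact set of robustly feasible kernels and let $\varepsilon\in(0,1/2]$. There are $C,\kappa>0$, depending on $\mathcal K$, $\eta$ and $\varepsilon$, with the following property. For every $P_0\in\mathcal K$ and every $\pi\in\Pi^{\rm MR}$ realizing $\eta$ under $P_0$, there is a controller such that, for all $P\in\mathcal K$ and $r=\|P-P_0\|$:*

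- *(i) $d(t;P)\le Ce^{-t/C}$ for all $t$, and the empirical state frequencies converge to $\eta$ almost surely;*
- *(ii) $d(t;P)\le d_\pi(t;P_0)+\varepsilon+Cr$ for all $t$;*
- *(iii) $d(t;P)\le C(Cr)^{\kappa t}$ for all $t\ge C$.*

The controller does not know $r$. By (i), it is exact however poor the nominal model is. By (ii), a good model nearly preserves the designed transient. Part (iii) is the analogue of pole placement: convergence occurs in finite time when $P=P_0$, and the rate degrades continuously with $r$.

To prove (iii), we expand the error at time $t$ in powers of $P-P_0$. Products of observed transitions estimate these powers without bias, as in Bernoulli factories for analytic functions (Nacu & Peres, 2005). We use them to tilt the action probabilities slightly, canceling all terms up to order $\kappa t$ for all large $t$ simultaneously.

**Corollary 5.2.** *Let $P\in\mathcal K$, let $\widehat P$ be any estimate of it, and let $P_0$ be a point of $\mathcal K$ nearest to $\widehat P$. The controller of Theorem 5.1 converges exactly to $\eta$, with $\operatorname{rate}(P)\le(2C\|\widehat P-P\|)^\kappa$.*

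Indeed, $\|P_0-P\|\le2\|\widehat P-P\|$. With the estimator of Corso et al. (2026, Theorem 5.1), $T$ offline samples give the rate $\widetilde O(T^{-\kappa/2})$ with high probability. For large $T$, this is below the smallest SLEM of any Markovian policy realizing $\eta$ in the true MDP, unless that SLEM is zero.

## 6. Lower Bounds

**Theorem 6.1.** *Let $P_0$ be ergodic and $0<r\le1/4$.*

- *(i) For every controller, there is an ergodic $P$ with $\|P-P_0\|\le r$ and $\operatorname{rate}(P)\ge r/17$.*
- *(ii) For every time-invariant controller with $M$ memory states, there is an ergodic $P$ with $\|P-P_0\|\le r$ on which the offset is at least $\frac14(r/17)^{2|\mathcal S|M}$.*

Suppose that $P_0$ is robustly feasible and $r$ is small. By (i) and Theorem 5.1,

$$\frac r{17}\le\inf_{\text{controllers}}\ \sup_{\|P-P_0\|\le r}\operatorname{rate}(P)\le(Cr)^\kappa .$$

Part (ii) is an internal model principle for MDPs: exactness requires unbounded memory, however small the uncertainty is. Together with Theorem 4.2, it shows that offset $\varepsilon$ on a fixed ball takes $\log_2\log(1/\varepsilon)+O(1)$ bits.

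**Theorem 6.2.** *Let $|\mathcal S|=|\mathcal A|=2$, let $\eta$ be uniform, and let $\gamma\le1/12$. For every controller and every $t\ge1$,*

$$\sup_{P\in\mathcal K(\gamma,3)}d(t;P)\ge c\gamma e^{-C\gamma^2t}.$$

On this class, the optimal time to reach accuracy $\varepsilon\le c\gamma^2$ is therefore $\Theta(\gamma^{-2}\log(1/\varepsilon))$, and `FMSS-IC` attains it.

## 7. Conclusions

We showed that an unknown MDP can be regulated exactly and exponentially fast whenever the target is robustly feasible. Model accuracy then determines the speed of convergence and no longer its limit. Some questions remain open: $(i)$ the exponent $\kappa$ is not determined, and the controller of Theorem 5.1, unlike `FMSS-IC`, has no explicit constants or complexity bound; $(ii)$ we do not claim that the dependence of $\ell$ on $\tau$, $|\mathcal S|$ and $|\mathcal A|$ is optimal; $(iii)$ targets on the boundary of $\mathcal N_P$, such as projections of unrealizable ones, are not robustly feasible and require a different formulation.

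## References

- Akshay, S., Bertrand, N., Haddad, S., and Hélouët, L. The steady-state control problem for Markov decision processes. *QEST*, 2013.
- Alistarh, D., Grubic, D., Li, J., Tomioka, R., and Vojnovic, M. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.
- Apers, S., Ticozzi, F., and Sarlette, A. Lifting Markov chains to mix faster: Limits and opportunities. arXiv:1705.08253, 2017.
- Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- Boyd, S., Diaconis, P., and Xiao, L. Fastest mixing Markov chain on a graph. *SIAM Review*, 2004.
- Briat, C., Gupta, A., and Khammash, M. Antithetic integral feedback ensures robust perfect adaptation in noisy biomolecular networks. *Cell Systems*, 2016.
- Cheung, W. C. Regret minimization for reinforcement learning with vectorial feedback and complex objectives. *NeurIPS*, 2019.
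- Corso, F., Mussi, M., and Metelli, A. M. Fast mixing steady-state control in Markov decision processes. *ICML*, 2026.
- Davison, E. J. The robust control of a servomechanism problem for linear time-invariant multivariable systems. *IEEE Trans. Automatic Control*, 1976.
- Francis, B. A. and Wonham, W. M. The internal model principle of control theory. *Automatica*, 1976.
- Hairer, M. and Mattingly, J. C. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 2011.
- Hazan, E., Kakade, S., Singh, K., and Van Soest, A. Provably efficient maximum entropy exploration. *ICML*, 2019.
- Jaksch, T., Ortner, R., and Auer, P. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- Marin Moreno, B., Brégère, M., Gaillard, P., and Oudjane, N. Online Markov decision processes with terminal law constraints. arXiv:2601.07492, 2026.
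- Mossel, E. and Peres, Y. New coins from old: Computing with unknown bias. *Combinatorica*, 2005.
- Nacu, Ş. and Peres, Y. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.
- Ransford, T. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- Shen, X., et al. Dissimilarity-based Markov decision processes for stabilizing state distributions. arXiv:2610.29024, 2026.
- Tarbouriech, J. and Lazaric, A. Active exploration in Markov decision processes. *AISTATS*, 2019.
- Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M. Inequalities for the $L_1$ deviation of the empirical distribution. HP Labs report, 2003.

# A. Proof of Proposition 3.1

Let $U=\{u\in\mathbb R^{\mathcal S}:\max u=1,\ \min u=-1\}$. This is the unit sphere dual to the $\ell^1$ norm on zero-sum vectors.

**(a)⇒(b).** Since $\mathcal N_P$ is convex, $\gamma(P)$ is the positive part of $\min_{u\in U}\max_\pi\langle u,\eta^\pi-\eta\rangle$. Ergodic kernels form an open set, on which $\eta^\pi$ is jointly continuous in $(\pi,P)$. Hence $\gamma(\cdot)$ is continuous there.

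**(b)⇒(c).** If (c) fails, some $u\in U$ satisfies $\langle u,y\rangle\le\langle u,\eta\rangle$ on the convex set $\mathcal C_P$. Let $Q$ follow $P$ with probability $1-\theta$, and otherwise jump to a minimizer of $u$. For $\theta>0$ and $y\in\mathcal C_Q$,

$$\langle u,y\rangle\le(1-\theta)\langle u,\eta\rangle-\theta<\langle u,\eta\rangle.$$

So $\eta\notin\mathcal C_Q$, which means $\eta\notin\mathcal N_Q$.

**(c)⇒(a).** The function $\eta'\mapsto\min_{u\in U}\max_\pi\langle u,(P^\pi)^\top\eta'-\eta'\rangle$ is continuous and positive at $\eta$. Wherever it is positive, convex separation gives $\eta'\in\mathcal N_P$.

Finally, expected hitting times and $t$-step laws are continuous in $(\pi,P)$, so $\tau(\cdot)$ is locally bounded. The last claim follows by compactness. ∎

# B. Analysis of `FMSS-IC`

## B.1. Proof of Lemma 4.1

Let $K\le H$ be the number of excursions that start before time $H$, and let the last one run to completion. Excursion $k$ uses policy $\pi_k$, has length $T_k$, and has deviation $D_k=\sum(e_{S_t}-\eta')$. Let $\mathbb E_k$ condition on the history at its start, and let $\beta_k$ be the right side of (1) at $\pi_k$. The cycle formula for stationary distributions gives

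$$\mathbb E_kD_k=(\mathbb E_kT_k)(\eta^{\pi_k}-\eta').$$

Moreover, $\frac12\mathbb E_kT_k^2\le\sum_{j\ge0}\mathbb E_k(T_k-j)_+\le\tau\,\mathbb E_kT_k\le\tau^2$.

**Confidence.** The successive records of each pair are i.i.d. By Lemma E.1, the empirical law of the first $i$ records has $\ell^1$ error at most

$$y_i=\sqrt{(2/i)\ln\big(16\cdot2^{|\mathcal S|}|\mathcal S||\mathcal A|H/i\big)},$$

except with probability $i/(16|\mathcal S||\mathcal A|H)$. Also, $y_i\le b(j)$ whenever $j/2<i\le j\le H$. A union bound over pairs and powers of two $i\le H$ gives an event $\mathcal E$, of probability at least $7/8$, on which every estimate has error at most $b(N(s,a))$. On $\mathcal E$, any policy realizing $\eta'$ satisfies (1). Hence the program is feasible, and

$$\|(P^{\pi_k})^\top\eta'-\eta'\|_1\le2\beta_k.$$

**Bias.** Fix $\pi$ and $f$ with $\|f\|_\infty\le1$. Let $h(s)$ be the expected sum of $f-\langle\eta^\pi,f\rangle$ from $s$ until the next visit to $s_0$. Then $\|h\|_\infty\le2\tau$ and $h-P^\pi h=f-\langle\eta^\pi,f\rangle$. Therefore $\langle\eta'-\eta^\pi,f\rangle=\langle\eta'-(P^\pi)^\top\eta',h\rangle$. On $\mathcal E$, this gives

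$$\|\mathbb E_kD_k\|_1\le4\tau\beta_k\,\mathbb E_kT_k.\tag{2}$$

Let $q_s$ be the probability that an excursion under $\pi_k$ visits $s$. By Wald's identity, $\mathbb E_kT_k/q_s$ is the expected time to visit $s$ and return to $s_0$, which is at most $2\tau$. So excursion $k$ records the pair $(s,a)$ with probability at least $\pi_k(a|s)\,\mathbb E_kT_k/(2\tau)$. Writing $N(s,a)$ for the final counts,

$$\mathbb E\sum_{k\le K}\beta_k\,\mathbb E_kT_k\le2\tau\sum_s\eta'(s)\,\mathbb E\sum_a\sum_{j<N(s,a)}b(j).$$

We have $\sum_aN(s,a)\le H$, and $b$ decreases on $[1,H]$. With $m=\lceil H/|\mathcal A|\rceil$, the inner double sum is thus at most $|\mathcal A|\big(2+\sum_{j=1}^mb(j)\big)$. Since $\ln(|\mathcal A|H/j)\le2\ln|\mathcal A|+\ln(m/j)$, this is at most $C\sqrt{|\mathcal A|\Gamma H}$. The right sides of (2) therefore have expected sum at most $C\tau^2\sqrt{|\mathcal A|\Gamma H}$.

**Fluctuations.** By Doob's $L^2$ inequality, the martingale $\sum_k(D_k-\mathbb E_kD_k)$, stopped at $K$, has expected maximal $\ell^1$ norm at most $C\tau\sqrt{|\mathcal S|H}$. An unfinished excursion contributes at most $2\max_{k\le K}T_k$, whose mean is at most $2\sqrt{2\tau^2H}$.

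On $\mathcal E$, the maximum in the lemma is thus bounded by a nonnegative random variable with mean at most $B(H)/4$, for a suitable constant in $B$. By Markov's inequality, the failure probability is at most $1/8+1/4$. ∎

## B.2. Proof of Theorem 4.2

Let $y=(s,n,v)$ describe the system at the start of an episode, and let $V(y)=2^n$. Primes denote values at the start of the next episode. The first two steps hold for every fixed length $L$.

**Step 1: drift.** Since $R/L<\gamma$, we have $\eta'\in\mathcal N_P$. Let $X$ be the sum of $e_{S_t}-\eta'$ over the episode. Then $z=R(n-1)_+v+X$. By Lemma 4.1, the number $G$ of launches satisfies $\mathbb P(G>j)\le2^{-j}$. By the choice of $\ell$,

$$\|X\|_1\le(B(3\ell)+2)G+2\tau\le RG/100.$$

The function $g(x)=2^{\lfloor x\rfloor}(1+x-\lfloor x\rfloor)$ is increasing. It satisfies $g(x)\le e^x$, and $g(m+x)=2^mg(x)$ for integers $m\ge0$. Since $\mathbb E[V'\mid z]=g(\|z\|_1/R)$,

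$$\mathbb EV'\le2^{(n-1)_+}\,\mathbb Ee^{G/100}\le1.1\cdot2^{(n-1)_+}\le0.55(V+1).\tag{3}$$

Consequently, given all episode lengths, $\mathbb EV\le\max(V_0,11/9)$ in every episode.

**Step 2: contraction.** As in Hairer & Mattingly (2011), we use a weighted discrete metric, here $\Delta(y,\tilde y)=(V+\tilde V)\mathbf 1\{y\ne\tilde y\}$. We claim that two episodes of equal length can be coupled so that $\mathbb E\Delta'\le\frac{11}{12}\Delta$.

If $y=\tilde y$, run them identically. If $y\neq\tilde y$ and $V+\tilde V\ge3$, then (3) gives

$$\mathbb E\Delta'\le0.55(V+\tilde V)+1.1\le\tfrac{11}{12}(V+\tilde V).$$

Otherwise, both counters are zero, and (3) gives $\mathbb P(n'\ne0)\le0.1$. Because of the uniform steps, both next laws are within $1/8+0.1$ of the same law: the steady state of the uniform policy, with a zero counter. A maximal coupling succeeds with probability at least $0.55$, so $\mathbb E\Delta'\le2.2-2(0.55)\le\frac{11}{12}\cdot2$.

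**Step 3: mixing.** Start one copy at time $0$ with counter $n$, and another at any earlier or equal time with counter $0$. Episode lengths are drawn independently of the trajectory, so we may couple them first.

Let $a,b$ be the latest generated episode boundaries. Initially, $a=0$ and $b\in[0,3\ell)$. Extend the earlier sequence until $|a-b|\le3\ell/2$. Increments are at most $3\ell$, so this window cannot be skipped. Then draw both next boundaries from a maximal coupling, under which they coincide with probability at least $1/4$. Repeat until they do, and use equal lengths afterwards. Each round increases $\max(a,b)$ by at most $5\ell$, so the meeting time $\sigma$ satisfies $\mathbb P(\sigma>3\ell+5\ell j)\le(3/4)^j$.

Given the lengths, run the copies independently until $\sigma$, and then apply Step 2. If $\sigma\le t/2$, at least $\lfloor t/(6\ell)\rfloor$ common episodes end by time $t$. Hence the values of $Z_t=(S_t,M_t)$ differ with probability at most $C2^ne^{-ct/\ell}$. The laws of $Z_t$ are thus Cauchy in TV, and their common limit $\nu_P$ is invariant:

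$$\|\operatorname{Law}(Z_t)-\nu_P\|_{\rm TV}\le C2^ne^{-ct/\ell},\qquad\mathbb E2^{n_t}\le C2^n.\tag{4}$$

By Fatou's lemma, $\mathbb E_{\nu_P}2^n\le11/9$. From a state in the middle of an episode, the next episode begins within $3\ell$ steps, with counter at most $n+6/\gamma+1$. So (4) holds from every state if $C$ may depend on $\gamma$. In particular, the ergodic theorem for countable chains applies from every state.

**Step 4: exactness.** Start with $n=0$ and condition on the lengths. Line 5 is unbiased, so at each episode boundary $\mathbb E[Rnv]$ equals the expected sum of $e_{S_t}-\eta$ over all earlier times. By Step 1, its norm is at most $2R$. An unfinished episode adds at most $6\ell$. Hence

$$\Big\|\sum_{t<T}(\mu_t-\eta)\Big\|_1\le2R+6\ell\quad\text{for all }T.$$

Since $\mu_t$ converges by (4), its limit is $\eta$.

**Step 5: capping.** Replacing $n'$ with $\min(n',n_{\max})$ preserves Steps 1–3. In Step 4, each episode now introduces a bias of norm at most

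$$R\,\mathbb E(n'-n_{\max})_+\le R2^{-n_{\max}}\,\mathbb E2^{n'}\le2R\,2^{-n_{\max}}.$$

At most $T/\ell$ episodes end by time $T$, so the limit of $\mu_t$ is within TV distance $\gamma2^{-n_{\max}}$ of $\eta$. Besides $n$, the controller stores $O(|\mathcal S|^2|\mathcal A|)$ counts, flags and state labels, each at most $3\ell$. ∎

# C. Proof of Theorem 5.1

Choose $\gamma,\tau$ such that $\mathcal K(\gamma,\tau)$ contains a neighborhood of $\mathcal K$. By compactness, it suffices to fix $P_*\in\mathcal K$ and find constants that work for all nominal $P_0\in\mathcal K$ near $P_*$. The controller observes $S_0$, so we also fix the initial state. In this appendix, constants may depend on $\mathcal K,\eta,P_*,\varepsilon$, but not on $P_0$ or $\pi$. We identify zero-sum vectors with $\mathbb R^q$, where $q=|\mathcal S|-1$. We write $|\cdot|$ for the $\ell^1$ norm and its operator norm, and set $\bar e_t=e_{S_t}-\eta$.

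**Step 1: a base controller.** By compactness, there is a time $T_1$ after which every Markovian policy, under every kernel in $\mathcal K$, is within TV distance $\varepsilon/2$ of its steady state. The base controller follows $\pi$ until $T_1$. It then draws its memory from $\nu_{P_0}(\cdot\mid S_{T_1})$ and runs `FMSS-IC`. Under $P_0$, the law of $Z_t$ stays within $\varepsilon/2$ of $\nu_{P_0}$ for $t\ge T_1$. Thus

$$d_{\rm base}(t;P_0)\le d_\pi(t;P_0)+\varepsilon/2.\tag{5}$$

Let $\mathbb E_P$ refer to the base controller, and let $\mathcal F_t$ be its history up to $Z_t$. The initial counter satisfies $\mathbb E2^n\le2/\min_s\eta(s)$. By (4), for $P\in\mathcal K(\gamma,\tau)$ and $t\ge T_1$,

$$\mathbb E_P\big\|\operatorname{Law}(Z_{t+u}\mid\mathcal F_t)-\nu_P\big\|_{\rm TV}\le Ce^{-cu}.\tag{6}$$

In particular, the error $f_t(P)=\mathbb E_P\bar e_t$ satisfies $|f_t(P)|\le Ce^{-ct}$.

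**Step 2: coordinates.** In each row, drop one entry that is positive under $P_*$. The remaining entries give coordinates $\theta\in\mathbb R^D$. For small $h>0$, the box

$$\mathcal B=\prod_i[\max(0,\theta_{*,i}-h),\ \theta_{*,i}+h]$$

is a neighborhood of $P_*$ among kernels and lies in $\mathcal K(\gamma,\tau)$. Assume $\theta_0\in\mathcal B$ and put $\delta=\theta-\theta_0$, so that $\|\delta\|_\infty\le r$.

For a power series $F=\sum_\alpha F_\alpha\delta^\alpha$, define the submultiplicative norm $\|F\|_\rho=\sum_\alpha|F_\alpha|\rho^{|\alpha|}$. Apply Lemma E.2 in each coordinate, followed by Cauchy's estimates. This shows that for every $a>0$ there is $\rho_1\in(0,1)$, independent of $\theta_0$, such that every polynomial $F$ satisfies

$$\|F\|_{\rho_1}\le Ce^{a\deg F}\sup_{\mathcal B}|F|.\tag{7}$$

**Step 3: probes and estimators.** Define

$$Y_t(s,a)=\mathbf 1\{t\text{ is a uniform step},\ S_t=s\}\big(\mathbf 1\{A_t=a\}-1/|\mathcal A|\big).$$

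Then $\mathbb E_P[Y_t\mid\mathcal F_t]=0$. For $u\ge1$, let $G_u(P)=\mathbb E_{\nu_P}[\bar e_uY_0^\top]$ be the stationary response.

Since $\tau\ge|\mathcal S|$, every full episode plays any given pair at a uniform step with conditional probability at least $c$, uniformly on $\mathcal B$. Hence column $(s,a)$ of $G_1(P_*)$ is a positive multiple of $p_*(\cdot|s,a)-|\mathcal A|^{-1}\sum_{a'}p_*(\cdot|s,a')$. By Proposition 3.1(c), these columns span $\mathbb R^q$. From now on, we keep only $q$ coordinates of $Y_t$, chosen so that $G_1(P_*)$ is invertible.

For a multi-index $\alpha$, let $\xi_\alpha$ be the following product of $|\alpha|$ factors. Coordinate $i=(s,a,s')$ contributes $\alpha_i$ factors $\mathbf 1\{\text{next state}=s'\}-\theta_{0,i}$, evaluated on transitions among the first $|\alpha|$ out of $(s,a)$. No transition is used twice. The factors are independent, so $\mathbb E_P\xi_\alpha=\delta^\alpha$. Also, $|\xi_\alpha|\le1$.

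Let $\xi_{\alpha,t}=\xi_\alpha$ if every pair has been played at least $|\alpha|$ times before time $\lfloor t/2\rfloor$, and let $\xi_{\alpha,t}=0$ otherwise. By a Chernoff bound over episodes, there is $J_0\ge1$ such that $\mathbb P_P(\xi_{\alpha,t}\ne\xi_\alpha)\le Ce^{-ct}$ on $\mathcal B$ whenever $t\ge J_0|\alpha|$.

For $t\ge\max(2T_1,J_0|\alpha|)$ and $u\ge1$, define

$$W_{\alpha,t,u}(P)=\mathbb E_P[\xi_{\alpha,t}\,\bar e_{t+u}Y_t^\top],$$

a polynomial of degree at most $t+u$. Conditioning on $\mathcal F_{t+1}$ and using (6) gives

$$|W_{\alpha,t,u}|\le Ce^{-cu}\quad\text{on }\mathcal K(\gamma,\tau).\tag{8}$$

Conditioning instead on $\mathcal F_{\lfloor t/2\rfloor}$ gives $|W_{\alpha,t,u}-\delta^\alpha G_u|\le Ce^{-ct}$ on $\mathcal B$. Taking $\alpha=0$ and $t\to\infty$ shows that $|G_u|\le Ce^{-cu}$ there. The difference $W_{\alpha,t,u}-\delta^\alpha G_u$ is thus bounded on $\mathcal B$ by both $Ce^{-ct}$ and $Ce^{-cu}$, hence by $Ce^{-c(t+u)/2}$.

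Now apply (7), with $a$ small enough, to the polynomials

$$f_t,\qquad W_{0,2T_1,u},\qquad W_{0,t+1,u}-W_{0,t,u},\qquad W_{\alpha,t,u}-\delta^\alpha W_{0,t,u}.$$

The last two have degree at most $2(t+u)$. Summing the third over $t$ represents $G_u$ as a power series. We obtain $\rho_1,c_1>0$ such that

$$\|f_t\|_{\rho_1}\le Ce^{-c_1t},\qquad\|G_u\|_{\rho_1}\le Ce^{-c_1u},\qquad\|W_{\alpha,t,u}-\delta^\alpha G_u\|_{\rho_1}\le Ce^{-c_1(t+u)}.\tag{9}$$

**Step 4: inverting the response.** The function $\widehat G(z)=\sum_{u\ge1}G_u(P_*)z^u$ is holomorphic for $|z|<e^{c_1}$. Its determinant is not identically zero, because $G_1(P_*)$ is invertible. Choose $\lambda\in(1,e^{c_1})$ such that the determinant has no zero on $|z|=\lambda$. Write $\det\widehat G=\chi g$, where $\chi$ is a monic polynomial of degree $m$ with all roots in $|z|<\lambda$, and $g$ has no zero in $|z|\le\lambda$.

Give series $y=\sum_ty_tz^t$ the norm $\sum_t|y_t|\lambda^t$. The series $1/g$ has finite norm. For $|z_0|<\lambda$, the map $y\mapsto(y-y(z_0))/(z-z_0)$ has norm at most $1/(\lambda-|z_0|)$, as one checks on monomials. Repeated division writes $y=\chi w+(\text{a polynomial of degree}<m)$, with $w$ depending linearly and boundedly on $y$. Setting $x=\operatorname{adj}(\widehat G)\,w/g$, we obtain a linear map $y\mapsto x$ with

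$$\|x\|\le C_0\|y\|,\qquad\widehat Gx-y\text{ a polynomial of degree}<m.\tag{10}$$

**Step 5: canceling all orders.** We will choose $\rho\le\rho_1$ and integers $J\ge J_0$ and $t_0\ge2T_1$. Put $t_\alpha=t_0+J|\alpha|$. Give series $x=\sum x_{\alpha,t}\delta^\alpha z^t$, with coefficients in $\mathbb R^q$, the norm $\sum|x_{\alpha,t}|\rho^{|\alpha|}\lambda^t$. Let $\mathcal X$ be the Banach space of series supported on $t\ge t_\alpha$. Let $\mathcal R$ delete all terms with $t<t_\alpha+m$. For $x\in\mathcal X$, define

$$\mathcal Tx=\sum_{\alpha,t}\sum_{u\ge1}W_{\alpha,t,u}(\theta_0+\delta)\,x_{\alpha,t}\,z^{t+u}.$$

Split $\mathcal T=\mathcal T_0+\mathcal T_1+\mathcal T_2$ by writing $W_{\alpha,t,u}$ as

$$\delta^\alpha G_u(P_*)+\delta^\alpha\big(G_u-G_u(P_*)\big)+\big(W_{\alpha,t,u}-\delta^\alpha G_u\big).$$

- $\mathcal T_0$ is multiplication by $\widehat G$. For each $\alpha$, factor out $z^{t_\alpha}$ and apply (10). The remainder is deleted by $\mathcal R$. So $\mathcal R\mathcal T_0$ has a right inverse on the range of $\mathcal R$, with norm at most $C_0$.
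- If $\|\theta_0-\theta_*\|_\infty\le\rho$, then $\|G_u-G_u(P_*)\|_\rho\le2(\rho/\rho_1)\|G_u\|_{\rho_1}$. By (9), we can fix $\rho$ so that $\|\mathcal T_1\|\le1/(4C_0)$. This also fixes the neighborhood of $P_*$.
- Fix $J$ so that $\lambda^{J/2}\ge1/\rho$. Then $\rho^{-|\alpha|}\le\lambda^{t/2}$ for $t\ge t_\alpha$. By (9), $\|\mathcal T_2\|\le C\sup_{t\ge t_0}\lambda^{t/2}e^{-c_1t}$, which is at most $1/(4C_0)$ for large $t_0$.

By a Neumann series, $\mathcal R\mathcal T$ has a right inverse of norm at most $2C_0$. The series $f=\sum_tf_tz^t$ has norm at most $C$, by (9). So there is $x\in\mathcal X$ with

$$\mathcal R(f+\mathcal Tx)=0,\qquad\|x\|\le C,\qquad\|f+\mathcal Tx\|\le C,\tag{11}$$

where $C$ does not depend on $t_0$. It follows that $\sum_\alpha|x_{\alpha,t}|\le C\lambda^{-t/2}$. We fix $t_0$ so large that also $\sum_{\alpha,t}|x_{\alpha,t}|\le\varepsilon$.

**Step 6: the controller.** Define

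$$\Lambda_t=1+\sum_{j<t}\sum_\alpha\xi_{\alpha,j}Y_j^\top x_{\alpha,j}\in[1-\varepsilon,1+\varepsilon].$$

This finite sum is a function of the observed history. The final controller acts as the base one, except at uniform steps $t$. There it plays $a$ with probability $\Lambda_{t+1}(a)/(|\mathcal A|\Lambda_t)$, where $\Lambda_{t+1}(a)$ is the value of $\Lambda_{t+1}$ when $A_t=a$. These probabilities are positive, and they sum to one because $Y_t$ is centered.

Under every $P$, the new law on $\mathcal F_t$ has density $\Lambda_t$ with respect to the base law. The new error $\tilde f_t=\mathbb E_P[\Lambda_t\bar e_t]$ is therefore the coefficient of $z^t$ in $f+\mathcal Tx$.

*Proof of (i).* By (8), on $\mathcal K$ we have $|\tilde f_t|\le Ce^{-ct}+C\sum_{j<t}\lambda^{-j/2}e^{-c(t-j)}$, which decays exponentially. The densities are uniformly bounded, so almost sure convergence of frequencies is inherited from the base controller.

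*Proof of (ii).* By (11), $\|\tilde f_t\|_\rho\le C$. Hence $|\tilde f_t(P)-\tilde f_t(P_0)|\le Cr/\rho$ for $r\le\rho$. Under $P_0$, the tilt changes the law of $S_t$ by at most $\varepsilon/2$ in TV. Combining this with (5) gives the claim.

*Proof of (iii).* By (11), the coefficient of $\delta^\alpha$ in $\tilde f_t$ vanishes whenever $t\ge t_0+J|\alpha|+m$. For $t\ge2(t_0+m)$, this covers all $|\alpha|\le t/(2J)$. Hence, for $r\le\rho$,

$$|\tilde f_t(P)|\le(r/\rho)^{t/(2J)}\|\tilde f_t\|_\rho\le C(r/\rho)^{t/(2J)}.$$

This gives $\kappa=1/(2J)$. For $r>\rho$, both (ii) and (iii) are trivial once $C\ge1/\rho$. ∎

# D. Proofs of the Lower Bounds

## D.1. Proof of Theorem 6.1

Let $I_1=(0,r)$ and $I_2=(3/4,1)$. For every $z\in\mathbb C$, the averages of $\ln|\theta-z|$ over $I_1$ and $I_2$ differ by at most $\ln(17/r)$. Indeed, if $|z|\le2$, both lie in $[\ln(r/2e),\ln3]$. If $|z|>2$, then $|\theta-z|$ varies by a factor of at most $3$ on $[0,1]$. By factoring, every nonzero rational function $F$ with at most $k$ finite zeros and poles in total satisfies

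$$\operatorname{avg}_{I_1}\ln|F|\ge\operatorname{avg}_{I_2}\ln|F|-k\ln(17/r).\tag{12}$$

Choose $s_*$ with $\eta(s_*)\le1/2$. Let $P_\theta$ follow $P_0$ with probability $1-\theta$, and otherwise jump to $s_*$. It is ergodic for $\theta<1$, and $\|P_\theta-P_0\|\le\theta$. Fix an initial state and let $F_t(\theta)=\mathbb P_{P_\theta}(S_t=s_*)-\eta(s_*)$. For $t\ge1$, we have $F_t\ge1/4$ on $I_2$.

**(i)** Since $F_t$ is a polynomial of degree at most $t$, (12) gives

$$\operatorname{avg}_{I_1}\ t^{-1}\ln|F_t|\ge\ln(r/17)-t^{-1}\ln4.$$

The integrands are nonpositive. By the reverse Fatou lemma, some $\theta\in I_1$ satisfies $\limsup_t|F_t(\theta)|^{1/t}\ge r/17$.

**(ii)** We use the fact that finite automata produce rational functions of unknown probabilities, as in Mossel & Peres (2005). The closed loop is a chain on $|\mathcal S|M$ states whose matrix is affine in $\theta$. By Cramer's rule, the Abel mean $h\sum_t(1-h)^tF_t(\theta)$ is a ratio of two polynomials in $(h,\theta)$, each of degree at most $|\mathcal S|M$ in $\theta$. As $h\downarrow0$, it tends to the Cesàro limit $F(\theta)$.

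Take the lowest power of $h$ whose coefficient in the denominator is not identically zero. Away from the finitely many roots of that coefficient, $F$ is the ratio of the two coefficients of this power. Since $F\ge1/4$ on $I_2$, applying (12) with $k=2|\mathcal S|M$ concludes the proof. ∎

## D.2. Proof of Theorem 6.2

Label states and actions by $0,1$. From either state, action $0$ leads to state $1$ with probability $(1-\gamma)/2$, and action $1$ does so with probability $p=(1-\gamma)/2+\gamma w$. For $w\in[1,2]$, mixing the two actions realizes every mass in $[\frac{1-\gamma}2,\frac{1+\gamma}2]$ on state $1$. All transition probabilities lie in $[3/8,5/8]$, and the uniform policy mixes in one step. So these kernels belong to $\mathcal K(\gamma,3)$.

Fix an initial state and let $g(w)=\mathbb P(A_{t-1}=1)$, a polynomial in $w$. Then

$$\mathbb P(S_t=1)-\tfrac12=\gamma F(w),\qquad F(w)=wg(w)-\tfrac12.$$

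For complex $|w|\le3$, we have $\operatorname{Re}p\in[1/5,4/5]$. Hence $|p|+|1-p|\le1+5(\operatorname{Im}p)^2\le1+45\gamma^2$. Summing absolute values over histories gives $|g(w)|\le e^{45\gamma^2t}$, and so $|F(w)|\le4e^{45\gamma^2t}$. By Lemma E.3,

$$\tfrac12=|F(0)|\le\Big(\max_{[1,2]}|F|\Big)^{\omega}\big(4e^{45\gamma^2t}\big)^{1-\omega}.$$

Rearranging gives $\max_{[1,2]}|F|\ge ce^{-C\gamma^2t}$. ∎

# E. Auxiliary Lemmas

**Lemma E.1** (Weissman et al., 2003). *The empirical law $\hat p$ of $i$ independent samples from $p\in\Delta(\mathcal S)$ satisfies $\mathbb P(\|\hat p-p\|_1\ge y)\le2^{|\mathcal S|}e^{-iy^2/2}$.*

**Lemma E.2** (Bernstein's lemma; see Ransford, 1995). *Let $\varrho>1$. A polynomial of degree at most $k$ whose modulus is at most $1$ on $[-1,1]$ has modulus at most $\varrho^k$ inside the ellipse with foci $\pm1$ and sum of semi-axes $\varrho$.*

**Lemma E.3** (Two-constants theorem; see Ransford, 1995). *Let $\omega\in(0,1)$ be the harmonic measure of $[1,2]$, seen from $0$, in the domain $\{|w|<3\}\setminus[1,2]$. Every polynomial $F$ satisfies $|F(0)|\le(\max_{[1,2]}|F|)^\omega(\max_{|w|=3}|F|)^{1-\omega}$.*
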